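# Active Learning of Convex Halfspaces on Graphs with Excluded Minors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minor-closed graph classes on which geodesically convex halfspaces can be learned with few label queries. For unweighted graphs there is a single family of obstructions, the *sawtooth ladders*. If one of them is excluded, then a hull set, one binary search, and a constant number of further queries suffice. Our bound is never larger than the main bound of Thiessen and Gärtner (2021) and can be exponentially smaller. Sawtooth ladders themselves need linearly many queries although their treewidth and hull number are at most three, which refutes the published bound in terms of treewidth. For weighted graphs we prove a similar dichotomy with the obstructions $K_{2,t}$. Finally, our bound is optimal within a factor of three on every unweighted graph satisfying the separation axiom $S_4$.

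## 1 Introduction

We ask how many vertex labels must be queried to recover a partition of a known graph $G$ into two geodesically convex classes. Thiessen and Gärtner [2021, Theorem 5] bounded this *query complexity* by

$$\mathrm{qc}(G)\le h(G)+\lceil\log d(G)\rceil+w^*(G). \tag{1}$$

Here $h(G)$ is the minimum size of a hull set and $d(G)$ is the diameter. These two terms pay for finding one edge between the classes. The term $w^*(G)$ counts certain vertices that such an edge leaves undecided, and it can be linear in the size of a series-parallel graph. For unweighted graphs, their Corollary 6 states

$$\mathrm{qc}(G)\le h(G)+\lceil\log d(G)\rceil+2\,\mathrm{tw}(G), \tag{2}$$

where $\mathrm{tw}$ is the treewidth. This is still quoted as the known bound for the problem [Bressan et al., 2026]. They also left open a gap between $w^*(G)$ and the Radon number on $S_4$ graphs.

We show that (2) is false and find the exact condition under which a bound of this form holds on a minor-closed class. The last term of (1) can be replaced by a constant on all unweighted graphs that exclude a fixed sawtooth ladder as a minor. On every other minor-closed class, linearly many queries can be necessary even when $h(G)\le3$. We also close the gap on unweighted $S_4$ graphs.

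Section 2 fixes the notation. Section 3 presents the upper bounds, the lower bounds, and their computational cost. Section 4 compares them with earlier work, and Section 5 lists open questions. The longer proofs are given in full in the supplementary part.

## 2 Geodesic convexity

Graphs $G=(V,E)$ are finite, simple, and connected, with $n\ge2$ vertices. Weighted graphs have positive edge lengths, and logarithms have base 2. With $d$ the shortest path distance, the *interval* $I(u,v)$ consists of all $z$ with $d(u,z)+d(z,v)=d(u,v)$. A set is *convex* if it contains the interval between any two of its vertices. It is a *halfspace* if its complement is convex too.

We write $\sigma(A)$ for the smallest convex superset of $A$. A *hull set* is a set $A$ with $\sigma(A)=V$, and $h(G)$ is the least size of one. The *diameter* $d(G)$ is the largest number of edges on a shortest path. A graph is $S_4$ if for any two disjoint convex sets some halfspace contains the first and avoids the second. It is $S_3$ if this holds whenever the second set is a single vertex.

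The *extension* of $A$ away from $B$ is $A/B=\{v\mid A\cap\sigma(B\cup\{v\})\ne\emptyset\}$. For vertices $a,b$ we use the distance form of the *ray*, $a/b=\{v\mid a\in I(b,v)\}$. A halfspace that contains $a$ but not $b$ contains $a/b$ and avoids $b/a$. For an edge $\{a,b\}$, Thiessen and Gärtner [2021] define

$$\hat W_{=ab}=V\setminus\big(\sigma(a/b)\cup\sigma(b/a)\big),\qquad W^*_{=ab}=\big\{v\in\hat W_{=ab}\mid I(a,v)\cap I(b,v)\cap\hat W_{=ab}=\{v\}\big\}.$$

The parameter in (1) is $w^*(G)=\max_{\{a,b\}\in E}|W^*_{=ab}|$.

We call distinct $x,y\in W^*_{=ab}$ *opposite* if $b\in\sigma(\{a,x,y\})$ and $a\in\sigma(\{b,x,y\})$. Let $\nu(G)$ be the largest size, over all edges, of a subset of $W^*_{=ab}$ without an opposite pair. Clearly $\nu(G)\le w^*(G)$.

Now let $\{a,b\}$ be an edge of an unweighted graph. Then $a/b$ is the set of vertices closer to $a$ than to $b$. Vertices in neither ray are *equidistant*. A *root* is an equidistant vertex $x$ with $I(a,x)\cap I(b,x)=\{x\}$. For every equidistant $v$, the set $I(a,v)\cap I(b,v)$ contains a root, namely any of its vertices nearest to $a$. Moreover, every $z\in I(a,v)$ satisfies $d(a,z)\le d(b,z)$, with equality exactly when $z\in I(b,v)$. So for a root $x$,

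$$I(a,x)\setminus\{x\}\subseteq a/b\qquad\text{and}\qquad I(b,x)\setminus\{x\}\subseteq b/a. \tag{3}$$

The *sawtooth ladder* $L_k$ consists of a path $s_0s_1\dots s_k$ (the *spine*), a path $r_1\dots r_k$ (the *rail*), and *tips* $z_1,\dots,z_k$, where $z_i$ is adjacent to $s_{i-1}$, $s_i$, and $r_i$. It is planar and has $3k+1$ vertices.

```
    r1------r2------r3------r4
    |       |       |       |
    z1      z2      z3      z4
   /  \    /  \    /  \    /  \
 s0-----s1------s2------s3-----s4
```

Figure 1: The sawtooth ladder $L_4$.

## 3 Learning halfspaces under excluded minors

The learner knows $G$ and adaptively asks whether vertices belong to an unknown halfspace. The query complexity $\mathrm{qc}(G)$ is the least worst-case number of queries with which a deterministic learner identifies every halfspace. We prove three upper bounds (Theorem 4, Proposition 5, Theorem 6). We then show that the excluded minors in the two theorems are best possible (Theorem 8, Corollary 9) and give a matching lower bound for $S_4$ graphs (Theorem 10).

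### 3.1 Upper bounds

Our learners start in the known way, by querying a minimum hull set and bisecting a shortest path between two differently labelled vertices.

**Lemma 1** (Thiessen and Gärtner, 2021, Lemma 3). *In a weighted graph, $h(G)+\lceil\log d(G)\rceil$ queries either show that the labelling is constant or produce a cut edge, that is, an edge with one end in each class.*

From now on $\{a,b\}$ is this cut edge and $H$ is the class containing $a$. If $A\subseteq H$ and $B\subseteq V\setminus H$, then

$$A\subseteq\sigma(A/B)\subseteq H\qquad\text{and}\qquad B\subseteq\sigma(B/A)\subseteq V\setminus H.$$

To *close* the pair $(A,B)$, replace it by $(\sigma(A/B),\sigma(B/A))$ until it no longer changes. This is the shadow closure of Chepoi [2024].

**Lemma 2.** *Let $(A,B)$ be a closed pair in an unweighted graph and let $v\notin A\cup B$.*

1. *The set $\sigma(B\cup\{v\})$ avoids $A$, and $\sigma(A\cup\{v\})$ avoids $B$.*
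2. *If $x\in A$ and $y\in B$ are adjacent, then $x/y\subseteq A$ and $y/x\subseteq B$. In particular $d(x,v)=d(y,v)$.*

*Proof.* We have $A=A/B$ and $B=B/A$, which gives the first claim. The second follows from $x/y\subseteq A/B$ and $y/x\subseteq B/A$. $\square$

Algorithm 1 differs from the algorithm behind (1) in two ways: it queries only roots, and it closes the pair completely after each answer.

---

**Algorithm 1:** Root-based halfspace learning on an unweighted graph

1. Apply Lemma 1. Stop if the labelling is constant; otherwise let $\{a,b\}$ be the cut edge.
2. Set $(A,B):=(\{a\},\{b\})$ and close this pair.
3. While $A\cup B\ne V$: query any root of $\{a,b\}$ outside $A\cup B$, add it to $A$ or $B$ according to its label, and close the pair.
4. Return $(A,B)$.

---

**Lemma 3.** *Algorithm 1 is correct and makes at most $\nu(G)$ queries in line 3.*

*Proof.* Any $v\notin A\cup B$ is equidistant, so $I(a,v)\cap I(b,v)$ contains a root. By Lemma 2(1), this root is outside $A\cup B$. Hence the loop can continue until $A=H$ and $B=V\setminus H$.

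Since $\sigma(a/b)\cup\sigma(b/a)\subseteq A\cup B$, all queried roots lie in $W^*_{=ab}$. If $x$ is added to $A$ and $y$ is opposite to $x$, then $b\in\sigma(A\cup\{y\})$, so closing puts $y$ into $B$. The case in which $x$ is added to $B$ is symmetric. Thus no two queried roots are opposite. $\square$

Our main result shows that a long run of the loop forces a sawtooth ladder.

**Theorem 4.** *There is a function $f:\mathbb N\to\mathbb N$ such that every unweighted graph $G$ without an $L_k$ minor satisfies*

$$\mathrm{qc}(G)\le h(G)+\lceil\log d(G)\rceil+\min\{\nu(G),\,f(k)\}.$$

*Algorithm 1 attains this bound without knowing $k$.*

*Proof sketch.* Each queried root supplies a new cut edge, and all later roots are equidistant from its ends. If there are many queries, bounded treewidth and Ramsey's theorem arrange many of these edges along two shortest paths, one in each class. Each such edge is attached to both paths. A parity argument shows that it has two attachments on one of them, so it forms a tooth of a sawtooth ladder. $\square$

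Every graph excludes some $L_k$, so Theorem 4 implies (1) for all unweighted graphs. For fixed $k$ it makes the last term constant. Large sawtooth ladders contain large $K_{2,t}$ minors, long cycles, and many disjoint $K_4$ minors. The theorem therefore gives a constant for $K_{2,t}$-minor-free graphs, for graphs of bounded circumference, and for graphs whose treewidth drops to two after deleting a bounded number of vertices. For treewidth two, the parity argument alone gives a small constant.

**Proposition 5.** *Every unweighted graph $G$ without a $K_4$ minor satisfies $\mathrm{qc}(G)\le h(G)+\lceil\log d(G)\rceil+2$.*

The gain over (1) can be exponential. Take paths $a_0\dots a_m$ and $b_0\dots b_m$, add the edge $\{a_0,b_0\}$, and add a common neighbour $c_i$ of $a_i$ and $b_i$ for $1\le i\le m$. This graph has treewidth two, diameter at most $m+2$, and the hull set $\{a_0,a_1,b_m\}$. The rays of $\{a_0,b_0\}$ are the two paths, and $W^*_{=a_0b_0}=\{c_1,\dots,c_m\}$. So the right side of (1) exceeds $m$, while Proposition 5 gives at most $5+\lceil\log(m+2)\rceil$.

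Parity is not available in weighted graphs. There we order the undecided vertices into few chains instead.

**Theorem 6.** *Every weighted graph $G$ without a $K_{2,t+1}$ minor satisfies*

$$\mathrm{qc}(G)\le h(G)+\lceil\log d(G)\rceil+\min\big\{w^*(G),\ t\lceil\log(w^*(G)+1)\rceil\big\}.$$

*Proof.* Apply Lemma 1. The labels outside $\hat W_{=ab}$ are now known. For $v\in\hat W_{=ab}$, a vertex of $I(a,v)\cap I(b,v)\cap\hat W_{=ab}$ nearest to $a$ lies in $W^*_{=ab}$ and has the label of $v$. So it suffices to label $W^*_{=ab}$.

For $x,y\in W^*_{=ab}$, write $x\to y$ if $I(a,x)\cap I(b,y)\neq\emptyset$. In this case $x\in H$ implies $y\in H$. Let $\preceq$ be the preorder generated by $\to$, and let $x_1,\dots,x_m$ be an antichain. Choose shortest paths $P_i$ from $a$ to $x_i$ and $Q_i$ from $b$ to $x_i$. Then $P_i$ and $Q_j$ are disjoint for $i\ne j$.

Let $z_i$ be the first vertex of $P_i$ on $Q_i$. It differs from $a$ and $b$, because $x_i$ lies in neither ray. It also lies on no $P_j$ or $Q_j$ with $j\ne i$. The parts of the $P_i$ strictly before $z_i$ form a connected set, and so do the parts of the $Q_i$ strictly before $z_i$. These two sets are disjoint, avoid all $z_i$, and contain a neighbour of each $z_i$. This is a $K_{2,m}$ minor, so $m\le t$.

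By Dilworth's theorem [1950], a finite preorder with no antichain larger than $t$ splits into at most $t$ chains. In each chain the members of $H$ form a final segment. Binary search labels a chain of $\ell$ vertices with $\lceil\log(\ell+1)\rceil\le\ell$ queries. Summing over the chains gives both bounds. $\square$

### 3.2 Lower bounds and separation axioms

Our lower bounds use a standard adversary argument.

**Lemma 7.** *If $C_0,\dots,C_m$ are halfspaces and the symmetric differences $C_0\triangle C_i$, $1\le i\le m$, are non-empty and pairwise disjoint, then $\mathrm{qc}(G)\ge m$.*

*Proof.* When the target is $C_0$, the learner has to query a vertex in each of these differences. $\square$

**Theorem 8.** *The unweighted graph $L_k$ is $S_4$ and satisfies $\mathrm{tw}(L_k)\le3$, $h(L_k)\le3$, $d(L_k)=k+1$, and $\mathrm{qc}(L_k)\ge k$.*

*Proof sketch.* The shortest path between two tips runs along the spine, while the shortest path from a tip to a rail vertex runs along the rail. Hence the rail is a halfspace and stays one when any single tip is added. Lemma 7 applies. $\square$

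For $L_{14}$ the right side of (2) is at most $3+4+6=13$. So (2) fails, even for planar $S_4$ graphs.

With weights there is a simpler obstruction. In $K_{2,t}$ with sides $\{a,b\}$ and $\{x_1,\dots,x_t\}$, give the edges at $a$ length 2 and the edges at $b$ length 1. Then $\{a,b\}$ is a hull set, and $I(x_i,x_j)=\{x_i,b,x_j\}$ for $i\ne j$. Hence $\{a\}$ and all sets $\{a,x_i\}$ are halfspaces, and $\mathrm{qc}\ge t$. Together with Theorems 4, 6, and 8, this gives two dichotomies.

**Corollary 9.** *Let $\mathcal G$ be a minor-closed class.*

1. *If $\mathcal G$ omits some $L_k$, its unweighted members satisfy $\mathrm{qc}(G)\le h(G)+\log d(G)+O(1)$. Otherwise it has arbitrarily large members with $h(G)\le3$ and $\mathrm{qc}(G)\ge(n-1)/3$.*
2. *If $\mathcal G$ omits some $K_{2,t}$, its members satisfy $\mathrm{qc}(G)\le h(G)+O(\log n)$ for all edge weights. Otherwise it has arbitrarily large weighted members with $h(G)=2$ and $\mathrm{qc}(G)\ge n-2$.*

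We turn to lower bounds for individual graphs. Thiessen and Gärtner [2021, Theorem 10] proved $\mathrm{qc}(G)\ge\max\{h(G),\log d(G)\}$ for $S_3$ graphs. For $S_4$ graphs they added $\mathrm{qc}(G)\ge r(G)-1$, where $r(G)$ is the Radon number. Since $r(G)\le2\,\mathrm{tw}(G)+2$ by their Proposition 12, Theorem 8 shows that no function of $r(G)$ can replace $w^*(G)$ in (1). The right parameter is $\nu(G)$.

**Theorem 10.** *Every unweighted $S_4$ graph satisfies $\nu(G)\ge w^*(G)/2$ and*

$$\max\{h(G),\lceil\log d(G)\rceil,\nu(G)\}\le\mathrm{qc}(G)\le h(G)+\lceil\log d(G)\rceil+\nu(G).$$

*In particular, Algorithm 1 makes at most $3\,\mathrm{qc}(G)$ queries on such a graph.*

*Proof sketch.* The halfspaces cutting a fixed edge are described by constraints on pairs of roots. These constraints are so restricted that one halfspace allows every opposite pair, and every other root, to be flipped separately. Lemma 7 applies. $\square$

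Table 1: Tight bounds for unweighted graphs.

| graph family | separation axiom | $\mathrm{qc}(G)$ | remark |
|---|---|---|---|
| treewidth at most 2 | $S_3$ | $\Theta(h(G)+\log d(G))$ | upper bound needs no axiom |
| no $L_k$ minor, $k$ fixed | $S_3$ | $\Theta(h(G)+\log d(G))$ | upper bound needs no axiom |
| all graphs | $S_4$ | $\Theta(h(G)+\log d(G)+\nu(G))$ | within a factor of 3 |

### 3.3 Computational aspects

Hulls, extensions, and roots can be computed from the distance matrix in polynomial time, and closing a pair takes at most $n$ rounds. The chain partition in Theorem 6 reduces to bipartite matching. Both learners thus run in polynomial time once a hull set is given, with its size in place of $h(G)$.

Graphs without an $L_k$ minor have bounded treewidth, so a minimum hull set can also be found in polynomial time for fixed $k$ [Kanté et al., 2019]. In unweighted $S_4$ graphs the opposite pairs at an edge are disjoint, as the proof of Theorem 10 shows. There $\nu(G)$ is computable in polynomial time.

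## 4 Discussion

**The treewidth bound** The published proof of (2) assumes that a $K_{2,t}$ minor forces $t\le2\,\mathrm{tw}(G)$. However, $K_{2,t}$ has treewidth at most two. The error does not affect (1). The idea of that proof also remains valid with $2\,\mathrm{tw}(G)$ replaced by the largest $t$ for which $K_{2,t}$ is a minor, because by (3) each root has a neighbour in both rays. Theorem 4 extends the resulting constant overhead from $K_{2,t}$-minor-free classes to all minor-closed classes on which it is possible.

**Monophonic halfspaces** For the convexity defined by induced paths, Bressan et al. [2025] bound the query complexity linearly in the hull number, the logarithm of the diameter, and the VC dimension, improving on Bressan et al. [2024]. The VC dimension is smaller than the Radon number, so Theorem 8 rules out a geodesic analogue.

**Halfspace separation** The closure in Algorithm 1 is due to Chepoi [2024], and the equidistance property in Lemma 2 appears in Nair [2026]. Descriptions of halfspaces by pairwise constraints are known for monophonic convexity [Chepoi, 2024, Bressan et al., 2025]. They are also known for the geodesic convexity of weakly bridged, pseudo-modular, and matroid basis graphs [Nair, 2026]. Our proof of Theorem 10 derives a description of this kind from $S_4$ alone. It uses the known convexity of intervals in $S_3$ graphs [Chepoi, 1994, 2024].

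**Other learning problems** Thiessen and Gärtner [2022] use $K_{2,t}$-minor-free graphs in online learning. Sokolov et al. [2025] show that a self-directed learner makes $O(\log n)$ mistakes whenever a clique minor is excluded. By Corollary 9, a logarithmic number of queries beyond a hull set needs a much stronger exclusion. The chain-wise binary search in Theorem 6 is a familiar idea, used by Gärtner and Garriga [2007] for directed cuts. What we add there is the bound on the number of chains.

## 5 Conclusion and future work

We improved the bound (1) for unweighted and for weighted graphs, identified the minors that obstruct query-efficient learning in both cases, and determined the query complexity of unweighted $S_4$ graphs within a factor of three.

Two limitations remain. Our function $f$ comes from the excluded-grid theorem and Ramsey's theorem, so it is very large, and we do not know its true growth. Theorem 10 also does not cover $S_3$ graphs or weighted $S_4$ graphs.

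## References

- M. Bressan, E. Esposito, M. Thiessen. Efficient algorithms for learning monophonic halfspaces in graphs. COLT, 2024.
- M. Bressan, V. Chepoi, E. Esposito, M. Thiessen. Efficient algorithms for learning and compressing monophonic halfspaces in graphs. arXiv:2506.23186, 2025.
- M. Bressan, N. Cesa-Bianchi, T. d'Orsi, E. Esposito, S. Lattanzi. Active learning on adversarially corrupted graphs. arXiv:2607.04869, 2026.
- V. Chepoi. Separation of two convex sets in convexity structures. Journal of Geometry, 1994.
- V. Chepoi. Separation axiom $S_3$ for geodesic convexity in graphs. arXiv:2405.07512, 2024.
- R. P. Dilworth. A decomposition theorem for partially ordered sets. Annals of Mathematics, 1950.
- P. Erdős, G. Szekeres. A combinatorial problem in geometry. Compositio Mathematica, 1935.
- T. Gärtner, G. C. Garriga. The cost of learning directed cuts. ECML, 2007.
- M. M. Kanté, T. Marcilon, R. Sampaio. On the parameterized complexity of the geodesic hull number. Theoretical Computer Science, 2019.
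- N. Nair. Halfspace separation in geodesic convexity. arXiv:2604.16159, 2026.
- F. P. Ramsey. On a problem of formal logic. Proceedings of the London Mathematical Society, 1930.
- N. Robertson, P. D. Seymour. Graph minors V. Excluding a planar graph. Journal of Combinatorial Theory B, 1986.
- G. Sokolov, M. Thiessen, M. Akhmejanova, F. Vitale, F. Orabona. Self-directed node classification on graphs. ALT, 2025.
- M. Thiessen, T. Gärtner. Active learning of convex halfspaces on graphs. NeurIPS, 2021.
- M. Thiessen, T. Gärtner. Online learning of convex sets on graphs. ECML PKDD, 2022.

# Supplementary: Proof details

All graphs in this part are unweighted. We fix shortest paths consistently. Number the edges and give edge $i$ the auxiliary weight $1+2^{-i}$. The lightest path between $u$ and $v$ is unique and is a shortest path of $G$; call it $[u,v]$. Every subpath of a chosen path is a chosen path. Hence two chosen paths with a common endpoint intersect exactly in a common segment at that endpoint.

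In a run of Algorithm 1, let $x_1,\dots,x_N$ be the roots queried in line 3 that lie in $H$, in the order of querying. By symmetry, any bound on $N$ also bounds the number of queried roots outside $H$.

Let $y_i$ be a neighbour of $x_i$ in $I(b,x_i)$, so that $y_i\in b/a$ by (3). Let $(A_j,B_j)$ be the closed pair just before $x_j$ is queried. For $i<j$ we have $x_i\in A_j$ and $y_i\in B_j$. Lemma 2 therefore gives

$$D_{ij}:=d(x_i,x_j)=d(y_i,x_j)\qquad(i<j), \tag{4}$$

$$I(x_i,x_j)\cap I(y_i,x_m)=\emptyset\qquad(i<j<m). \tag{5}$$

**Fact.** *Let $i<j<m$.*

1. $I(x_i,x_j)\cap I(x_i,x_m)\subseteq x_i/y_i$.
2. $I(y_i,x_j)\cap I(y_i,x_m)\subseteq y_i/x_i$.

*Proof.* If a vertex $z$ of the first intersection had $d(y_i,z)\le d(x_i,z)$, then $z\in I(y_i,x_m)$ by (4). If a vertex $z$ of the second had $d(x_i,z)\le d(y_i,z)$, then $z\in I(x_i,x_j)$ by (4). Both contradict (5). $\square$

All these properties pass to subsequences.

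### Proof of Theorem 4

By Lemmas 1 and 3, it suffices to show that $G$ has an $L_k$ minor whenever $N$ exceeds a number $N_0(k)$. We can then take $f(k)=2N_0(k)$. We use three classical results.

- Graphs excluding a fixed planar minor have bounded treewidth [Robertson and Seymour, 1986].
- Any $m$ distinct numbers, in any order, contain a monotone subsequence of length at least $\sqrt m$ [Erdős and Szekeres, 1935].
- For all $c$ and $M$, every $c$-colouring of the triples of a sufficiently large set has an $M$-element subset whose triples all have the same colour [Ramsey, 1930].

Suppose that $G$ has no $L_k$ minor. Then $\mathrm{tw}(G)\le\tau$ for some $\tau=\tau(k)$. Suppose also that $N$ is sufficiently large in terms of $k$.

**Step 1: separators.** Take a rooted tree decomposition of width at most $\tau$. By duplicating bags, we may assume that each node has at most two children and that each index $i$ has its own *marked* leaf, whose bag contains $x_i$ and $y_i$.

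Walk down from the top of the tree, always entering a child with the most marked leaves below it. Whenever the other child also has a marked leaf below it, record the current node together with the index of one such leaf. The number of marked leaves below the walk at most halves at recorded nodes and is unchanged elsewhere. So at least $\log N$ indices are recorded. Keep at least $\sqrt{\log N}$ of them that occur in monotone order along the walk.

For a kept index $i$, let $S_i$ be the bag of its recorded node together with $x_i$ and $y_i$. Then $|S_i|\le\tau+3$. For kept indices $i<j<m$, the node recorded for $j$ lies on the tree path from the node or leaf of $i$ to the node or leaf of $m$. Hence

$$S_j\text{ meets every path from }S_i\text{ to }S_m\qquad(i<j<m). \tag{6}$$

**Step 2: homogeneity.** For $i<j$ put $P_{ij}=[x_i,x_j]$ and $Q_{ij}=[y_i,x_j]$, both directed towards $x_j$. By (4), both have length $D_{ij}$. Number the vertices within each $S_i$, and colour each triple $i<j<m$ of kept indices by the following data:

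- the number of the first vertex of $P_{im}$ in $S_j$, and likewise for $Q_{im}$;
- the set of numbers of the vertices of $S_m$ on $P_{ij}$, and likewise for $Q_{ij}$;
- the set of numbers of the vertices of $S_i$ on $P_{jm}$, and likewise for $Q_{jm}$.

The number of colours depends only on $\tau$. By Ramsey's theorem there are $M=12k$ indices whose triples have a single colour. Rename them $1,\dots,M$, keeping their order. For $1<j<M$ there are now vertices $p_j,q_j\in S_j$ such that, **for all** $i<j<m$, the first vertex of $P_{im}$ in $S_j$ is $p_j$ and the first vertex of $Q_{im}$ in $S_j$ is $q_j$.

**Claim 1.** *There are no real numbers $\alpha_2,\dots,\alpha_6$ with $D_{ij}=\alpha_i+\alpha_j$ for all $2\le i<j\le6$.*

*Proof.* Suppose there are. Let $i$ range over $\{2,3\}$ and $j$ over $\{5,6\}$. Since $p_4$ lies on each such $P_{ij}$, there is a single number $\pi$ with

$$d(x_i,p_4)=\alpha_i+\pi,\qquad d(p_4,x_j)=\alpha_j-\pi.$$

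The triangle inequality for $x_2,p_4,x_3$ gives $\pi\ge0$, and that for $x_5,p_4,x_6$ gives $\pi\le0$. So $\pi=0$ and $\alpha_5$ is an integer.

Likewise, there is a number $\kappa$ with

$$d(y_i,q_4)=\alpha_i+\kappa,\qquad d(q_4,x_j)=\alpha_j-\kappa,$$

and $\kappa$ is an integer because $\alpha_5$ is. By Fact 2, $q_4\in y_2/x_2$, so $q_4\notin H$. Hence $q_4$ lies in neither $I(x_5,x_6)$ nor $I(x_2,x_3)$. This gives

$$D_{56}<\alpha_5+\alpha_6-2\kappa\qquad\text{and}\qquad D_{23}<\alpha_2+\alpha_3+2\kappa+2.$$

Thus $-1<\kappa<0$, a contradiction. $\square$

**Claim 2.** *The paths $P_{ij}$ and $Q_{ij}$ avoid $S_m$ whenever $m<i$ or $m>j$.*

*Proof.* Suppose that some $P_{ij}$ meets such an $S_m$. By homogeneity, a single vertex $z$ of $S_1$ or $S_M$ lies on all $P_{ij}$ with $2\le i<j\le M-1$. Then $\alpha_i=d(x_i,z)$ contradicts Claim 1.

If some $Q_{ij}$ meets such an $S_m$, we similarly get a vertex $z$ on all $Q_{ij}$ with $2\le i<j\le M-1$. For $2\le i\le6$, Fact 2 with the indices $i,7,8$ gives $d(y_i,z)=d(x_i,z)-1$. Then $\alpha_i=d(x_i,z)-\frac12$ contradicts Claim 1. $\square$

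**Step 3: two disjoint paths.** By (6), the vertices $p_2,\dots,p_{M-1}$ occur on $P_{1M}$ in this order, possibly with repetitions. If $m\ge j+2$, then $p_j\ne p_m$, because $p_j$ lies on $P_{1,j+1}$, which avoids $S_m$. The same holds for the $q_j$ on $Q_{1M}$.

Let $P=[x_1,p_{M-2}]$ and $Q=[y_1,q_{M-2}]$. These are initial segments of $P_{1M}$ and $Q_{1M}$. The Fact, applied to the indices $1,M-1,M$, gives $p_{M-2}\in x_1/y_1$ and $q_{M-2}\in y_1/x_1$. By Lemma 2(2) and convexity,

$$P\subseteq A_t\quad\text{and}\quad Q\subseteq B_t\qquad(t\ge2). \tag{7}$$

In particular, $P$ and $Q$ are disjoint.

**Step 4: teeth.** Fix $t$ with $3\le t\le M-3$. Let $u_t$ be the last vertex of the common initial segment of $P_{1t}$ and $P_{1M}$. Let $u'_t$ be the first vertex of the common final segment of $P_{tM}$ and $P_{1M}$.

The path $P_{1t}$ contains $p_{t-1}$ and, by Claim 2, not $p_{t+1}$. The path $P_{tM}$ contains $p_{t+1}$ and not $p_{t-1}$. Thus $u_t,u'_t\in[p_{t-1},p_{t+1}]\subseteq P$. Define $v_t,v'_t\in[q_{t-1},q_{t+1}]\subseteq Q$ in the same way from $Q_{1t}$, $Q_{tM}$, and $Q_{1M}$.

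Consider the four paths

$$[u_t,x_t],\qquad[x_t,u'_t],\qquad[v_t,x_t],\qquad[y_t,v'_t].$$

The first two meet $P$ only in $u_t$ and $u'_t$, respectively. They avoid $Q$, because they lie in $H$. The last two meet $Q$ only in $v_t$ and $v'_t$, respectively. They lie in $\sigma(B_t\cup\{x_t\})$, so they avoid $P$ by (7) and Lemma 2(1). Also $x_t\notin P\cup Q$ by (7).

Let $X_t$ consist of the vertices of these four paths outside $P\cup Q$. Since $x_t$ and $y_t$ are adjacent, $X_t$ is connected. It contains $x_t$ and a neighbour of each of $u_t,u'_t,v_t,v'_t$.

**Claim 3.** *We have $u_t\ne u'_t$ or $v_t\ne v'_t$.*

*Proof.* Suppose that $u_t=u'_t=u$ and $v_t=v'_t=v$. Computing $D_{1t}+D_{tM}-D_{1M}$ first along the $P$-paths and then along the $Q$-paths gives

$$2\,d(u,x_t)=d(v,x_t)+d(v,y_t).$$

We have $v\in I(y_t,x_M)$, but $v\notin I(x_t,x_M)$ because $v\notin H$. By (4), this forces $d(v,x_t)=d(v,y_t)+1$. So the right side is odd, a contradiction. $\square$

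**Step 5: the minor.** The four paths above are subpaths of $[p_{t-1},x_t]$, $[x_t,p_{t+1}]$, $[q_{t-1},x_t]$, and $[y_t,q_{t+1}]$. Hence

$$X_t\subseteq P_{t-2,t}\cup P_{t,t+2}\cup Q_{t-2,t}\cup Q_{t,t+2}.$$

By Claim 2, $X_t$ avoids $S_m$ whenever $|m-t|\ge3$.

Let $t'\ge t+6$. If $X_t$ and $X_{t'}$ intersected, their union would contain a path from $x_t$ to $x_{t'}$ avoiding $S_{t+3}$, contrary to (6). So they are disjoint. By Step 3, the segment $[p_{t-1},p_{t+1}]$ lies strictly before $[p_{t'-1},p_{t'+1}]$ on $P$, and likewise on $Q$.

Now take the $2k-1$ indices $t=3,9,\dots,12k-9$. By Claim 3, either $k$ of them satisfy $u_t\ne u'_t$ or $k$ of them satisfy $v_t\ne v'_t$. In the first case, delete one edge of $P$ between $u_t$ and $u'_t$ for each of these $k$ indices. Contract the resulting $k+1$ subpaths to the spine vertices, and contract the $k$ sets $X_t$ to the tips. Finally, split $Q$ into $k$ subpaths, each containing one of the $v_t$, and contract them to the rail vertices. With the deleted edges restored as spine edges, this gives an $L_k$ minor. In the second case, exchange $P$ and $Q$. This contradiction proves the theorem. $\square$

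### Proof of Proposition 5

We first make an observation. Let $u,v,w$ lie in a convex set $C$, and let $Z$ be a connected set, disjoint from $C$, that contains a neighbour of each of them. If $G$ has no $K_4$ minor, then $d(u,v)+d(v,w)+d(u,w)$ is even.

Indeed, if $[u,v]$, $[v,w]$, and $[u,w]$ share a vertex $z$, the sum equals $2(d(u,z)+d(v,z)+d(w,z))$. Otherwise the three common segments at $u$, $v$, and $w$ are pairwise disjoint. The remaining parts of the three paths join these segments pairwise and are internally disjoint. Together with $Z$, they form a $K_4$ minor.

Now suppose that $N\ge2$. Apply the observation to $a,x_1,x_2$ with $C=H$ and $Z=B_2$, which contains $b,y_1,y_2$. It shows that

$$d(a,x_1)+d(x_1,x_2)+d(a,x_2)$$

is even. Apply it again to $b,y_1,x_2$ with $C=\sigma(B_2\cup\{x_2\})$ and $Z=A_2$. These sets are disjoint by Lemma 2, and $A_2$ contains $a$, $x_1$, and, by (3), a neighbour of $x_2$. So

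$$d(b,y_1)+d(y_1,x_2)+d(b,x_2)$$

is even as well. By (4) and the choice of $y_1$, the second sum is one less than the first. This contradiction gives $N\le1$, so line 3 makes at most two queries. $\square$

### Proof of Theorem 8

Place $s_i$ at $(i+\frac12,0)$, $z_i$ at $(i,\frac12)$, and $r_i$ at $(i,\frac32)$. Call the first coordinate the *position*. Every edge has $\ell_1$-length one.

Two vertices that are not both tips are joined by a path that is monotone in both coordinates. Their shortest paths are therefore exactly the monotone ones. A path between distinct tips $z_i,z_j$ has to leave height $\frac12$. Its length is thus at least $|i-j|+1$, with equality only for the direct path along the spine.

It follows that $d(L_k)=k+1$ and that the following sets are halfspaces:

- the set of all vertices up to a given position, which we call a *vertical cut*;
- the rail $R$;
- the sets $R\cup\{z_j\}$ for $1\le j\le k$.

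Lemma 7 with $C_0=R$ gives $\mathrm{qc}(L_k)\ge k$.

The interval between a spine vertex and a rail vertex consists of all vertices whose positions lie between theirs. So $\{s_0,s_k,r_k\}$ is a hull set. The bags $\{s_{i-1},s_i,z_i,r_i\}$ and $\{s_i,r_i,r_{i+1}\}$, taken alternately, form a path decomposition of width three.

To verify $S_4$, let $C$ and $D$ be disjoint non-empty convex sets. Suppose first that one of them, say $C$, meets both the spine and the rail. Then $z_i\in C$ implies $r_i\in C$. By the description of spine–rail intervals, $C$ consists of all vertices in a range of at least two consecutive positions. No edge jumps over this range. The connected set $D$ therefore lies on one side of it, and a vertical cut separates $C$ and $D$.

Otherwise each of $C,D$ avoids the spine or the rail, and one of the following cases applies.

- *One set avoids the rail and the other, say $D$, avoids the spine.* Then $D$ contains at most one tip, and the halfspace $R\cup D$ separates the sets.
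- *Both meet the rail and avoid the spine.* They meet the rail in disjoint subpaths, and each contains $r_i$ whenever it contains $z_i$. A vertical cut separates them.
- *Both meet the spine and avoid the rail.* They meet the spine in disjoint subpaths. Say that the subpath of $C$ comes first and ends at $s_j$. Then $C$ has positions at most $j+1$, and $D$ has positions at least $j+1$. The only possible vertex at position $j+1$ is $z_{j+1}$, which belongs to at most one of the sets. Again a vertical cut separates them. $\square$

### Proof of Theorem 10

The upper bound is Theorem 4. The lower bounds $h(G)$ and $\log d(G)$ are those of Thiessen and Gärtner [2021, Theorem 10], and $\mathrm{qc}(G)$ is an integer. It remains to prove $\mathrm{qc}(G)\ge\nu(G)\ge w^*(G)/2$.

**Step 1: intervals are convex.** This is known [Chepoi, 1994, 2024], and we include the short argument. Suppose that $I(u,v)$ is not convex, with $d(u,v)$ minimal. Then there are $x,y\in I(u,v)$ and a neighbour $z$ of $x$ in $I(x,y)\setminus I(u,v)$.

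As $z\notin I(u,v)$, we have $d(u,z)\ge d(u,x)$ and $d(v,z)\ge d(v,x)$, with at least one inequality strict, say the second. Also $x\ne v$, because $I(v,y)\subseteq I(u,v)$. So $I(u,x)$ is convex by minimality, and it misses $z$. Take a halfspace $C\supseteq I(u,x)$ with $z\notin C$. Since $x\in I(z,v)$, we get $v\in C$. Then $y\in C$, and hence $z\in C$, a contradiction.

**Step 2: cells.** For an oriented edge $e=(a,b)$, let $\mathcal H_e$ be the family of halfspaces containing $a$ but not $b$. It is non-empty by $S_4$.

Let $x$ and $y$ be distinct roots of $e$. By (3), the convex sets $I(a,x)$ and $I(b,y)$ are disjoint. Hence some member of $\mathcal H_e$ contains $x$ but not $y$. Separating $I(a,x)$ from $\{b\}$, and $\{a\}$ from $I(b,x)$, shows that each root is contained in some member and avoided by some member.

Every member treats an equidistant vertex $v$ in the same way as any root in $I(a,v)\cap I(b,v)$. That root is therefore unique. Let the *cell* $V_x$ consist of the equidistant vertices with root $x$. We have shown the following for every oriented edge $e$.

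> (∗) The rays and the cells partition $V$. No member of $\mathcal H_e$ splits a cell. Each cell is contained in some member and avoided by some member. For any ordered pair of distinct cells, some member contains the first and avoids the second.

In particular, $a/b=\bigcap\mathcal H_e$ is convex, and so is $b/a$. Thus $W^*_{=ab}$ is exactly the set of roots.

**Step 3: intervals enter no third cell.** *If $u,v\in C\in\mathcal H_e$, then every $w\in I(u,v)$ lies in $a/b$ or shares a cell with $u$ or $v$.*

Suppose not. Since $w\in C$, it lies in a cell containing neither $u$ nor $v$. By (∗), some $C'\in\mathcal H_e$ contains $v$ but not $w$. By convexity $u\notin C'$, so $u$ lies in a cell. Symmetrically, $v$ lies in a cell $V_y$.

Let $y'$ be a neighbour of $y$ in $I(b,y)$, and put $e'=(y,y')$. Since $y'\in b/a$, every member of $\mathcal H_e$ that contains $v$ belongs to $\mathcal H_{e'}$. This applies to $C$, which contains $u$ and $w$, and to $C'$, which contains neither. So $u$ and $w$ are equidistant with respect to $e'$.

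As $y\in I(b,v)$, we have $v\in y/y'$. Hence every member of $\mathcal H_{e'}$ contains $v$, and so contains $w$ whenever it contains $u$. By (∗) for $e'$, the vertices $u$ and $w$ lie in the same cell of $e'$.

By (∗) for $e$, some $C''\in\mathcal H_e$ contains $w$ but not $u$. Its complement is convex, so $v\in C''$. Then $C''\in\mathcal H_{e'}$ splits a cell of $e'$, a contradiction.

**Step 4: pairwise constraints suffice.** Two distinct roots have a *positive conflict* if no member of $\mathcal H_e$ contains both. They have a *negative conflict* if no member avoids both. By $S_4$, these conditions on $x,y$ mean $b\in\sigma(\{a,x,y\})$ and $a\in\sigma(\{b,x,y\})$, respectively. So the opposite pairs are the pairs with both conflicts.

Call a set $X$ of roots *admissible* if there is no positive conflict within $X$ and no negative conflict among the roots outside $X$. For admissible $X$, put

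$$C_X=a/b\ \cup\ \bigcup_{x\in X}V_x.$$

Any two vertices of $C_X$ lie in a common member of $\mathcal H_e$, so $C_X$ is convex by Step 3. The same argument for $(b,a)$ shows that its complement is convex. Thus $C_X$ is a halfspace.

**Step 5: flipping roots.** Suppose that a root $y$ has a positive conflict with $x$ and a negative conflict with $z$. If $x\ne z$, take a member containing $x$ but not $z$. It can neither contain nor avoid $y$, which is absurd. So $x=z$.

Consequently, a root with both kinds of conflict has a single conflict partner, and the two are opposite. The opposite pairs are therefore disjoint and have no conflicts with other roots. Each *unpaired* root has conflicts of at most one kind.

Let $X$ consist of one root from each opposite pair, together with all unpaired roots that have no positive conflict. The unpaired roots outside $X$ then have no negative conflict. So $X$ is admissible. It stays admissible if we exchange the two roots of one opposite pair. It also stays admissible if we move a single unpaired root to the other side, because violating a conflict between unpaired roots would require moving both of them.

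If $e$ has $p$ opposite pairs and $q$ unpaired roots, we obtain $p+q$ halfspaces that differ from $C_X$ on pairwise disjoint non-empty sets. Lemma 7 gives $\mathrm{qc}(G)\ge p+q$. This number is the largest size of a subset of $W^*_{=ab}$ without an opposite pair, and it is at least $(2p+q)/2=|W^*_{=ab}|/2$. Maximising over the edges completes the proof. $\square$
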